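# NoT Undone: Weight Negation without Faster Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

The unlearning algorithm NoT multiplies the first layer of a trained network by −1 and then fine-tunes on the retained data. Its rationale is that a perturbation which raises the loss sharply, yet is quickly repaired, should speed up forgetting. We ask how fine-tuning makes this repair. We study two-layer ReLU networks with $k$ generic neurons and Gaussian inputs in dimension $d$, where $d\ll k\ll d^{3/2}$ and both layers are trained. We prove that the negation is *absorbed* without being undone. The loss falls from order $k$ to order 1 in vanishing time, while every neuron stays within $O(\sqrt{d/k})$ of the mirror image of its trajectory under plain fine-tuning. The two methods therefore have asymptotically the same forgetting curve. If the retained data use every feature, this holds for all time, and NoT converges to a spurious local minimum that keeps a fraction $(1-2/\pi+o(1))/k$ of the loss created by the negation. The proof also shows that almost all of the $2^k$ subsets of neurons can be negated to reach distinct spurious minima. Finally, we determine in this model when negation approximately preserves layer-wise optimality, a property conjectured for ReLU by the authors of NoT.

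## 1. Introduction

Federated unlearning seeks to remove one client's influence from a trained model at less cost than retraining. The simplest method, fine-tuning on the retained data (FT), can forget slowly. Khalil et al. [1] proposed NoT, which negates the first layer before fine-tuning, and reported large gains on deep vision models.

They explain these gains by two properties. Negation is *strong*, since it creates a large loss, and *resilient*, since that loss is removed quickly. The large gradients in between are expected to reorganize the network and erase the client. This account does not describe the trajectory itself, which leaves a basic question open:

*How does fine-tuning repair a negated layer, and does the repair erase anything?*

We answer it for a wide ReLU layer, at finite width and with all weights trained. The neurons do not turn back. They make a small collective adjustment that cancels the negation, and then evolve as they would have without it. Our **contributions** are:

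- We give the trajectory of every neuron after negation (Theorem 1), and show that NoT and FT have the same loss gap up to a vanishing error (Theorem 2). Strength and resilience together therefore do not imply faster unlearning.
- We identify the limit of NoT and its loss (Theorem 3). As a consequence, a random teacher has $(1-o(1))2^k$ inequivalent spurious local minima (Corollary 1).
- We show that the best network on top of a *frozen* negated layer has loss of order $\min(k,d)$ (Theorem 4). This settles the ReLU conjecture of [1] in our model.

## 2. Related Work

**Unlearning via Weight Perturbation.** ❶ **Random perturbations** combined with fine-tuning admit certified guarantees [2, 3]. ❷ **Negation** is deterministic. Its theory in [1] consists of a lower bound on unlearning time and properties of the network at the moment of negation. Experiments on other methods show that output-level forgetting can leave internal features intact [4]. *We follow the whole trajectory after negation and compare it with FT.*

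**Spurious Minima of ReLU Networks.** ❶ **Proofs.** Safran and Shamir [5] certified spurious minima by computer for orthonormal teachers of width 6 to 20, and hence for most teachers of those widths in high dimension. Arjevani and Field [6, 7] constructed highly symmetric families for orthonormal teachers of large width. Their type A family lies near the negated teacher. Zimmermann et al. [9] gave a planar example that survives overparameterization. ❷ **Statistical physics.** Closest to Corollary 1, Huang et al. [8] organize minima by the number of anti-aligned neurons and describe how the other neurons compensate. They use a block-symmetric ansatz and test stability numerically. Zhou et al. [10] also describe matching up to sign for ReLU-like activations. *We prove existence, stability and convergence for almost every sign pattern, with no symmetry and with more neurons than dimensions. We know of no earlier proof of exponentially many spurious minima for such teachers.*

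**Training Dynamics.** We use the arc-cosine kernel [11], the even–linear splitting of ReLU as in [12], and strength–direction coordinates as in [13]. Fast fitting of low Hermite degrees and decoupling of neurons appear, for training from random initialization, in [14, 15, 16]. The local convergence theorem of [12] starts from small loss. *Our flow starts at loss of order $k$ and stops above the optimum.*

## 3. Preliminaries

Let $\sigma(y)=\max(y,0)$ and
$$\mathcal N^\theta(x)=\sum_{i=1}^k a_i\,\sigma(w_i\cdot x),\qquad x\sim N(0,I_d).$$
We call $m_i=a_i|w_i|$ the *strength* of neuron $i$. Clients share unit feature vectors $v_1,\dots,v_k$ and differ in their labels. The retained clients and the target client use, respectively,
$$f_r(x)=\sum_{i} b_i\sigma(v_i\cdot x),\qquad f_u(x)=f_r(x)+\sum_{i\in U}\beta_i\sigma(v_i\cdot x).$$
Put $\mathcal L_r=2\,\mathbb E(\mathcal N^\theta-f_r)^2$ and $\mathcal L_u=2\,\mathbb E(\mathcal N^\theta-f_u)^2$. The factor 2 only simplifies formulas. As in [1], unlearning is measured by the **loss gap** $\delta=|\mathcal L_u-\mathcal L_r|$.

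The trained model minimizes $(1-\lambda)\mathcal L_r+\lambda\mathcal L_u$ for some $\lambda\in(0,1)$. We take the balanced minimizer $\theta^*$, given by
$$w_i^*=|m_i^*|^{1/2}v_i,\qquad a_i^*=\varepsilon_i|m_i^*|^{1/2},\qquad m_i^*=b_i+\lambda\beta_i,$$
where $\varepsilon_i=\operatorname{sign}m_i^*$ and $\beta_i=0$ outside $U$.

Fix a constant $K\ge2$. We assume $|U|\le K$, $|\beta_i|\le K$ and $1/K\le|m_i^*|\le K$. For $i\in U$, we assume either $1/K\le\varepsilon_ib_i\le K$ or $b_i=0$. In the latter case the feature is **private** to the target client.

For $S\subseteq[k]$, let $s_i=-1$ on $S$ and $s_i=1$ elsewhere. Let $\theta_S(t)$ be the gradient flow $\dot\theta=-\nabla\mathcal L_r$ started from $(a_i^*,s_iw_i^*)_i$. This is the small-step limit of federated averaging with one local step. **FT** is the case $S=\emptyset$ and **NoT** is the case $S=[k]$. *Our task is to compare these flows.*

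## 4. Absorption Framework

### 4.1 What Does Negation Change?

Since $\sigma(-y)=\sigma(y)-y$, negating $S$ subtracts the linear function $\sum_{i\in S}m_i^*v_i\cdot x$. Up to a bounded error, its coefficient vector is
$$\ell_S:=\sum_{i\in S}b_iv_i .$$
For NoT, $|\ell_S|^2$ is typically of order $k$. Yet the linear part can be restored by shifting every vector $a_iw_i$ by about $2\ell_S/k$, which has length $O(k^{-1/2})$.

This observation does not determine the flow. After the shift, the loss is still of order 1, which is also the order of the cost of turning one neuron around. Monotonicity of the loss therefore does not confine the neurons, and we must control each of them separately.

### 4.2 When Can a Layer Absorb It?

Fix a second constant $B$.

**Definition 1 (Spread features).** The features are *spread* if, for all unit vectors $y$ and all $i$:

- **(S1)** $k/(Bd)\le\sum_j(v_j\cdot y)^2\le Bk/d$.
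- **(S2)** $\sum_j|v_j\cdot y|^3\le B$, and $\sum_{j\ne i}|v_i\cdot v_j|^q\le Bk\,d^{-q/2}$ for $q=3,4$.
- **(S3)** $\big\|\sum_j|b_j|(v_jv_j^\top-I/d)\big\|_F\le B\sqrt k$.

**Definition 2 (Admissible set).** A set $S$ is *admissible* if $\ell_S$, $\sum_is_i|b_i|v_i$ and $\sum_is_iv_i$ all have norm at most $B\sqrt k$.

**Lemma 1.** *Let $16d\le k\le d^{3/2}$, fix the strengths, and draw the $v_i$ independently and uniformly from the sphere. For a suitable $B=B(K)$, the following hold with probability $1-O(d^{-1/2})$. The features are spread, $\emptyset$ and $[k]$ are admissible, $|\ell_{[k]}|^2\ge\frac12\sum_i b_i^2$, and at least $(1-d^{-1/2})2^k$ sets are admissible.*

See Appendix A for the proof.

## 5. NoT in a Wide ReLU Layer

In Theorems 1–3, the features are spread, $S$ is admissible, and
$$C_0d\le k\le d^{3/2}/C_0 .$$
The constants $C_0,C_1,C$, and those implicit in $O(\cdot)$, depend only on $K$ and $B$. We write
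$$\gamma=\sqrt{d/k},\qquad \zeta=\gamma^{2/3}+k/d^{3/2},\qquad h_1=1-\tfrac3\pi,\qquad\kappa=1-\tfrac2\pi,\qquad t_0=C_1\gamma^2\log(1/\gamma).$$
The horizon is $T=\infty$ if no feature is private, and $T=(k/d)^{1/8}$ otherwise.

### 5.1 The Negation Is Not Undone

Let $\bar m_i$ solve the logistic equation
$$\dot{\bar m}_i=-2h_1|\bar m_i|(\bar m_i-b_i),\qquad\bar m_i(0)=m_i^*.$$
This equation does not involve $S$.

**Theorem 1 (Mirror trajectory).** *Along $\theta_S(t)$, for all $t\le T$,*
$$\max_i|s_ia_iw_i-\bar m_i(t)v_i|\le C\gamma,\qquad \sum_{i\notin U}|s_ia_iw_i-b_iv_i|^2\le C.$$
*Moreover, $\mathcal L_r(\theta_S(t))\le C$ for $t_0\le t\le T$.*

For random features, NoT is thus strong and resilient: its loss falls from order $k$ to order 1 by time $t_0$, which vanishes as $k/d\to\infty$. Nevertheless, each vector $a_iw_i$ remains within $O(\gamma)$ of the negative of its value under FT. See Appendix D for the proof.

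### 5.2 Forgetting Is Not Accelerated

**Theorem 2 (Common forgetting curve).** *Along $\theta_S(t)$, for $t_0\le t\le T$,*
$$\mathcal L_u-\mathcal L_r=2\,\mathbb E(f_u-f_r)^2-h_1\sum_{i\in U}\beta_i(\bar m_i(t)-b_i)+O(\gamma).$$
*In particular, if $\emptyset$ and $[k]$ are admissible, then $|\delta(\theta_{[k]}(t))-\delta(\theta_\emptyset(t))|\le C\gamma$.*

The first term is the gap of an exactly retrained model. The second is the client's remaining influence, which starts at $h_1\lambda|\beta|^2$ and decays over times of order 1. For a private feature,
$$\bar m_i(t)=\frac{m_i^*}{1+2h_1|m_i^*|t}.$$
NoT therefore inherits the slow $1/t$ decay of FT. See Appendix D for the proof.

### 5.3 Where Does Fine-Tuning End?

**Theorem 3 (Limit).** *Suppose no feature is private. Then $\theta_S(t)$ converges to a local minimum $\theta_S^\infty$ of $\mathcal L_r$, strict up to rescaling of neurons, and*
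$$\mathcal L_r(\theta_S^\infty)=(2\kappa+O(\zeta))\,\frac{|\ell_S|^2}{k}.$$

FT thus reaches zero loss, whereas NoT does not. For random features, NoT starts at loss $2|\ell_{[k]}|^2+O(\sqrt k)$ and keeps a fraction $(\kappa+O(\zeta))/k$ of it. See Appendix E for the proof.

**Corollary 1.** *Let $C_0d\le k\le d^{3/2}/C_0$. Take a teacher $f_r$ with independent uniform directions and any fixed strengths satisfying $1/K\le|b_i|\le K$. With probability $1-O(d^{-1/2})$, the loss $\mathcal L_r$ has at least $(1-d^{-1/2})2^k-1$ spurious local minima that are inequivalent under permutation and rescaling of neurons.*

*Proof.* Apply Lemma 1 and Theorem 3 with $U=\emptyset$. Almost surely, $\ell_S\neq0$ for every nonempty $S$. By Theorem 1, the directions of $\theta_S^\infty$ are within $O(\gamma)$ of the vectors $s_iv_i$. By (S2), $|v_i\cdot v_j|\le1/2$ for $i\ne j$, so these directions determine $S$. ∎

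### 5.4 Freezing the Negated Layer

Khalil et al. call a layer optimal if one can freeze it, retrain the other layers, and still reach a good optimum. They conjecture that negation approximately preserves this property for ReLU.

**Theorem 4 (Frozen layer).** *Let $U=\emptyset$, and let the $v_i$ be independent and uniform. Give the $b_i$ fixed magnitudes in $[1/K,K]$ and independent uniform signs. For large $d$ and $k\le d^{3/2}/C_0$, with probability at least $0.99$,*
$$C^{-1}\min(k,d)\le\min_a\mathcal L_r(a,-w^*)\le C\min(k,d).$$

Negation creates a loss of order $k$. In this range, retraining the output layer therefore leaves a vanishing fraction of that loss exactly when $k/d\to\infty$. The conjecture holds for wide layers and fails for $k=O(d)$. See Appendix F for the proof.

> For a wide layer, the loss is of order $k$ after negation, of order $d$ after retraining the output layer, and of order 1 after fine-tuning both layers.

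## 6. Limitations

Our results concern one bias-free hidden layer, Gaussian inputs, population squared loss, and gradient flow from balanced weights. The target client affects boundedly many features. When some are private, the horizon grows with $k/d$ but is finite. We report no experiments.

The theorems do not contradict the deep-network experiments of [1], where the linear change passes through further nonlinearities. They show that an explanation of those experiments needs more than strength and resilience.

## 7. Conclusion

A wide ReLU layer cancels a negation through a small collective movement and then forgets along the same curve as plain fine-tuning. When all features are shared, the negation persists forever and determines which local minimum the network reaches.

# Supplementary Material

The symbols $\lesssim$ and $\asymp$, and the positive constants $c,C$, depend only on $K,B$. The norm $|\cdot|$ is Euclidean or Frobenius. The matrix $V$ has rows $v_i$.

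## A. Random Features: Proof of Lemma 1

Write $v_i=X_i/|X_i|$, where the $X_i$ are the rows of a standard Gaussian $k\times d$ matrix $X$. We use three standard facts [17].

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- The singular values of $X$ lie in $[\sqrt k-2\sqrt d,\sqrt k+2\sqrt d]$ with probability at least $1-2e^{-d/2}$.
- Chevet's inequality gives $\mathbb E\sup_{|y|=1}\|Xy\|_3\lesssim\sqrt d+k^{1/3}$.

Outside an event of probability $2ke^{-cd}$, all $|X_i|$ lie in $[\sqrt d/2,2\sqrt d]$. Since $k^{1/3}\le\sqrt d$, these facts give (S1) and the first part of (S2). Given $v_i$, the $q$-norm of the Gaussian vector $(X_j\cdot v_i)_{j\ne i}$ is 1-Lipschitz and has mean $O(k^{1/q})$. Taking $t=k^{1/q}$ and a union bound gives the rest of (S2).

The overlaps $v_i\cdot v_j$, $i<j$, are pairwise independent, with mean 0, second moment $1/d$ and fourth moment at most $3/d^2$. Hence the squared norm in (S3) has mean at most $\sum b_i^2$ and variance $O(k^2/d^2)$. For fixed $\omega\in\mathbb R^k$, the variable $|\sum\omega_iv_i|^2$ has mean $|\omega|^2$ and variance at most $2|\omega|^4/d$.

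By Chebyshev's inequality, each of the following fails with probability $O(1/d)$: (S3), the lower bound on $|\ell_{[k]}|$, and admissibility of a fixed $S$. Markov's inequality then bounds the fraction of inadmissible sets. ∎

## B. Decomposition of the Flow

For unit vectors with $\rho=n\cdot n'$, the arc-cosine formula [11] reads
$$\mathbb E|n\cdot x||n'\cdot x|=\frac2\pi+\frac{\rho^2}\pi+h(\rho),\qquad h(\rho)=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1-\frac{\rho^2}2\Big).$$
Here $h'(\rho)=\frac2\pi(\arcsin\rho-\rho)$, so $h(1)=h_1$ and $h'(1)=\kappa$. On $[-1,1]$ we have
$$|h|\lesssim\rho^4,\qquad|h'|\lesssim|\rho|^3,\qquad0\le(1-\rho^2)h''\le\sqrt{1-\rho^2}.$$
Also $h''\lesssim\rho^2$ for $|\rho|\le1/2$.

The Taylor coefficients of $h$ are nonnegative. Therefore
$$H(u,u')=|u||u'|\,h\Big(\frac{u\cdot u'}{|u||u'|}\Big)=\langle\phi(u),\phi(u')\rangle$$
for a Hilbert space valued map $\phi$ with $\phi(0)=0$.

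Let $n=u/|u|$, $n'=u'/|u'|$, $P=I-nn^\top$ and $P'=I-n'n'^\top$. Direct differentiation gives
$$\partial_u^2H=\frac{|u'|}{|u|}\big[(h-\rho h')P+h''\,(Pn')(Pn')^\top\big],\tag{1}$$
$$\begin{aligned}\partial_u\partial_{u'}H[y,y']={}&h\,(y\cdot n)(y'\cdot n')+h''\,(y\cdot Pn')(y'\cdot P'n)\\&+h'\big[(y\cdot n)(y'\cdot P'n)+(y'\cdot n')(y\cdot Pn')+Py\cdot P'y'\big].\end{aligned}\tag{2}$$
Since $|Pn'|^2=|P'n|^2=1-\rho^2$, these expressions extend continuously to $\rho=\pm1$. Thus the loss is $C^2$, and the flow is unique, while all $w_i\ne0$.

By homogeneity, the flow conserves $a_i^2-|w_i|^2=0$. While $m_i\neq0$, its sign is $\varepsilon_i$. Define the mirrored coordinates
$$n_i=s_i\frac{w_i}{|w_i|},\qquad u_i=|m_i|n_i,\qquad u_i^\circ=|b_i|v_i,\qquad z_i=u_i-u_i^\circ .$$
Then $n_i(0)=v_i$ and $s_ia_iw_i=\varepsilon_iu_i$. With $\psi=(2/\pi+1/(\pi d))^{1/2}$, put
$$R_0=\psi\sum_i(m_i-b_i),\qquad R_1=\sum_i(s_im_in_i-b_iv_i)=\sum_is_i\varepsilon_iz_i-2\ell_S,$$
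$$R_2=\pi^{-1/2}\sum_i\big[m_i(n_in_i^\top-I/d)-b_i(v_iv_i^\top-I/d)\big].$$
Since $2\sigma(y)=|y|+y$, and even and odd functions are orthogonal,
$$\mathcal L_r=\tfrac12\big(|R_0|^2+|R_1|^2+|R_2|^2\big)+\mathcal H,\qquad\mathcal H=\tfrac12\Big\|\sum_i\varepsilon_i\big(\phi(u_i)-\phi(u_i^\circ)\big)\Big\|^2.\tag{3}$$

Associate with these four terms the following potentials on the sphere:
$$\Phi^0=\psi R_0,\qquad\Phi_i^1(n)=s_iR_1\cdot n,\qquad\Phi^2(n)=\pi^{-1/2}\,n\cdot R_2n,$$
$$\Phi^h(n)=\sum_j\big[m_jh(n\cdot n_j)-b_jh(n\cdot v_j)\big].$$
Below, $\nabla\Phi$ denotes the spherical gradient. A term with potential $\Phi$ has $u_i$-gradient $\varepsilon_i(\Phi(n_i)n_i+\nabla\Phi(n_i))$. Let $\Phi_i$ be the sum of the four potentials. Since $a_i^2=|w_i|^2=|m_i|$, the chain rule gives
$$\dot m_i=-2|m_i|\Phi_i(n_i),\qquad\dot n_i=-\varepsilon_i\nabla\Phi_i(n_i).\tag{4}$$

Let $g_0,g_1,g_2,g_h$ be the $\theta$-gradients of the four terms. The inner product of two of them, with potentials $\Phi$ and $\tilde\Phi$, is
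$$\sum_i|m_i|\big(2\Phi\tilde\Phi+\nabla\Phi\cdot\nabla\tilde\Phi\big)(n_i).\tag{5}$$
Write $p_j=|g_j|$, $p_h=|g_h|$ and $p=p_0+p_1+p_2$.

## C. Estimates Near the Mirrored Network

Let $J=[k]\setminus U$, $\eta=\gamma^{2/3}$ and $|z|_J^2=\sum_{i\in J}|z_i|^2$. For $D\ge1$, define the region $\Omega_D$ by
$$|z|_J\le D,\qquad|z_i|\le\eta\quad(i\in J),\qquad|n_i-v_i|\le\eta,\ \ 0<|m_i|\le2K\quad(i\in U).$$
A subscript $D$ marks constants that may also depend on $D$. Throughout this appendix, $C_0$ is large in terms of $D$, so that $\gamma$ and $\zeta$ are small in terms of $D$.

In $\Omega_D$, the vectors $\Delta_i=n_i-v_i$ satisfy $\max_i|\Delta_i|\lesssim\eta$ and $\sum_i|\Delta_i|^2\lesssim_D1$.

**Lemma 2 (Weak interactions).** *In $\Omega_D$, for unit vectors $y$ and $n\in\{n_i,v_i\}$,*
$$\sum_j|y\cdot n_j|^3\lesssim1,\qquad\sum_{j\ne i}|n\cdot n_j|^3\lesssim_D\zeta,\qquad\sum_{j\ne i}|n\cdot n_j|^4\lesssim_D\gamma^{4/3}.$$
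*The same bounds hold with $v_j$ in place of $n_j$. The terms $j\ne i$ contribute $O_D(\gamma)$ to $\Phi^h(n)$ and to $\nabla\Phi^h(n)$.*

*Proof.* Use (S2) together with
$$|y\cdot n_j|\le|y\cdot v_j|+|\Delta_j|,\qquad|n\cdot n_j|\le|v_i\cdot v_j|+|\Delta_i\cdot v_j|+|\Delta_j|.$$
The three sums are at most constant multiples of
$$1+C_D\eta,\qquad kd^{-3/2}+\eta^3+C_D\eta,\qquad kd^{-2}+\eta^4+C_D\eta^2.$$
Since $k\le d^{8/5}$, we have $kd^{-2}\le\gamma^{4/3}$. This proves the displayed bounds.

The contribution to $\Phi^h$ is bounded by the fourth-power sums. For the gradient, test against a unit tangent vector $y$ and apply Hölder's inequality:
$$\sum_{j\ne i}|n\cdot n_j|^3|y\cdot n_j|\le\Big(\sum_{j\ne i}|n\cdot n_j|^4\Big)^{3/4}\Big(\sum_j|y\cdot n_j|^4\Big)^{1/4}\lesssim_D\gamma .$$
The terms with $v_j$ are treated in the same way. ∎

Let $\mathcal H_J$ be $\mathcal H$ with the sum restricted to $J$. Let $A$ be block diagonal with blocks
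$$A_i=h_1v_iv_i^\top+\kappa(I-v_iv_i^\top)\succeq h_1I .$$

**Lemma 3 (High degrees).** *In $\Omega_D$ we have $\|\nabla^2\mathcal H_J-A\|_{\rm op}\lesssim_D\zeta$. Consequently, on the coordinates in $J$,*
$$\nabla\mathcal H_J=Az+O_D(\zeta|z|_J),\qquad2\mathcal H_J=\langle z,Az\rangle+O_D(\zeta|z|_J^2).\tag{6}$$
*Moreover,*
$$|z|_J\lesssim1+\sqrt{\mathcal H},\qquad\sqrt{\mathcal H}+p_h\lesssim1+|z|_J.\tag{7}$$

*Proof.* Up to a constant, with all indices in $J$,
$$\mathcal H_J=\sum_i\Big[\frac{h_1}2|u_i|^2-H(u_i,u_i^\circ)\Big]+\sum_{i\ne j}\varepsilon_i\varepsilon_j\Big[\frac12H(u_i,u_j)-H(u_i,u_j^\circ)\Big].$$
In the first sum, $h-\rho h'=h_1-\kappa+O(\eta)$ and $(1-\rho^2)h''=O(\eta)$. By (1), the Hessian of its $i$th term is $A_i+O(\eta)$.

In the second sum, all overlaps are at most $1/2$ in magnitude by Lemma 2. Write $\rho_{ij}=n_i\cdot n_j$ and $P_i=I-n_in_i^\top$. By (1) and (2), the Hessian of this sum in direction $y$ is bounded in absolute value by a constant times
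$$\sum_{i\ne j}\Big[|\rho_{ij}|^3|y_i|^2+\rho_{ij}^2(P_iy_i\cdot n_j)^2\Big]$$
plus the same expression with $v_j$ in place of $n_j$. Here we bounded products involving $y_i$ and $y_j$ by sums of squares. Lemma 2 and Cauchy–Schwarz bound the result by $O_D(\zeta+\gamma^{2/3})|y|^2$, which proves the Hessian estimate.

The constraints on the coordinates in $J$ are convex, and $\mathcal H_J$ and its gradient vanish at $z=0$. Integrating along a segment gives (6).

The neurons in $U$ change the norm in (3) by $O(1)$, so $|\sqrt{\mathcal H}-\sqrt{\mathcal H_J}|\lesssim1$. They change the gradient at $i\in J$ by
$$O\Big(\sum_{j\in U}\big(|n_i\cdot n_j|^3+|n_i\cdot v_j|^3\big)\Big).$$
By Lemma 2, these changes have squared sum $O(1)$, and the gradient at each $i\in U$ is $O(1)$. Finally, (5) gives $p_h\lesssim|\nabla_u\mathcal H|$. Together with (6), this proves (7). ∎

Put $\Lambda_0=\Lambda_1=k$, $\Lambda_2=k/d$, $Y_j=|R_j|/\sqrt{\Lambda_j}$ and $Y=Y_0+Y_1+Y_2$.

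**Lemma 4 (Low degrees).** *In $\Omega_D$, for distinct $j,l\in\{0,1,2\}$,*
$$p_j\asymp\sqrt{\Lambda_j}\,|R_j|,\qquad|\langle g_j,g_l\rangle|\lesssim_D\gamma\,p_jp_l.$$
*Along the flow, for almost every time,*
$$\dot Y_j\le-cp_j+C_D\gamma p+Cp_h,\qquad\dot Y\le-cp+Cp_h.\tag{8}$$

*Proof.* Let $G=\sum|m_i|n_in_i^\top$. Replacing the $v_i$ by the $n_i$, or deleting the rows in $U$, changes the singular values of $V$ by $O_D(1)$. These singular values are of order $1/\gamma$, so $G\asymp(k/d)I$. By (5),
$$p_0^2\asymp k|R_0|^2,\qquad p_1^2\asymp k|R_1|^2,\qquad p_2^2\asymp\sum_i|m_i||R_2n_i|^2\asymp\frac kd|R_2|^2 .$$

Let $\nu=\sum s_iu_i$, and let $G^\circ$ be the traceless part of $G$. Admissibility, (S3) and $\sum|z_i|\lesssim_D\sqrt k$ give $|\nu|+|G^\circ|\lesssim_D\sqrt k$. Formula (5) yields
$$\langle g_0,g_1\rangle=2\psi R_0\,R_1\cdot\nu,\qquad\langle g_0,g_2\rangle=\frac{2\psi}{\sqrt\pi}R_0\langle R_2,G^\circ\rangle,\qquad\langle g_1,g_2\rangle=\frac2{\sqrt\pi}R_1\cdot R_2\nu .$$
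These identities prove the inner product bounds.

Finally,
$$\frac{d}{dt}\frac{|R_j|^2}2=-\langle g_j,g_0+g_1+g_2+g_h\rangle\le-p_j(p_j-C_D\gamma p-p_h).$$
Dividing by $\sqrt{\Lambda_j}|R_j|\asymp p_j$ gives the first inequality in (8) where $R_j\ne0$. On the set where $R_j=0$, we have $p_j=0$ and $\dot Y_j=0$ almost everywhere, so it holds there too. Summing over $j$ and absorbing $C_D\gamma p$ gives the second inequality. ∎

## D. The Trajectory: Proofs of Theorems 1 and 2

The flow starts in the interior of $\Omega_D$, with $|z|_J=0$. Initially $|R_0|+|R_2|\lesssim1$ and $R_1=-2\ell_S+O(1)$, so $Y(0)\lesssim1$. Let $\tau$ be the smaller of $T$ and the first exit time from $\Omega_D$. Steps 1–3 take place before $\tau$.

**Step 1: Total displacement.** By (4) and (5), $|\dot z|_J\lesssim p+p_h$. Integrating (8) and using (7), we get
$$|z(t)|_J+\int_0^tp\ \lesssim\ 1+\int_0^t(1+|z|_J).$$
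Grönwall's inequality bounds the left side by a constant for $t\le\min(1,\tau)$.

If $\tau>1$, there is thus a time $t_1\le1$ with $p(t_1)\lesssim1$. Lemma 4 gives
$$|R_0|+|R_1|+|R_2|\lesssim\gamma p,\tag{9}$$
so $\mathcal L_r(t_1)\lesssim1$ by (3) and (7). The loss is nonincreasing, so (7) gives $|z|_J\lesssim1$ at all later times before $\tau$.

None of these constants depends on $D$. We now fix $D$ so that $|z|_J\le D/2$ before $\tau$, and then choose $C_0$. From here on, all constants depend only on $K$ and $B$.

**Step 2: The force on one neuron.** We now have $p_h\lesssim1$, and Lemma 4 gives $p\gtrsim Y/\gamma^2$. Hence (8) implies
$$Y(t)\lesssim e^{-ct/\gamma^2}+\gamma^2,\qquad\int_Ip\lesssim1\tag{10}$$
for every interval $I\subseteq[0,\tau)$ of length at most 1.

Set $F(t)=\gamma(1+p(t))$ and $\rho_i=n_i\cdot v_i$. By (4), (9) and Lemma 2,
$$\dot n_i=|b_i|h'(\rho_i)P_iv_i+O(F),\qquad\frac d{dt}\log|m_i|=-2\big(h_1|m_i|-|b_i|h(\rho_i)\big)+O(F).\tag{11}$$
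The integral of $F$ over each such interval $I$ is $O(\gamma)$.

**Step 3: Individual displacement.** We have
$$\Delta_i\cdot P_iv_i=-(1-\rho_i^2)=-\tfrac12(1+\rho_i)|\Delta_i|^2 .$$
Thus (11) gives $\frac d{dt}|\Delta_i|\le-c|b_i||\Delta_i|+CF$.

Let $\xi_i=\log(m_i/\bar m_i)$. Since $h_1-h(\rho_i)\lesssim\eta^2\le\gamma$, equation (11) also gives
$$\dot\xi_i=-2h_1|\bar m_i|(e^{\xi_i}-1)+O(F).$$
While $|\xi_i|\le1$, this implies $\frac d{dt}|\xi_i|\le-h_1|\bar m_i||\xi_i|+CF$.

Both $\Delta_i$ and $\xi_i$ start at zero. If $b_i\ne0$, then $|b_i|$ and $|\bar m_i|$ are at least $1/K$. Integrating the two inequalities gives
$$|\Delta_i|+|\xi_i|\lesssim\begin{cases}\gamma,&b_i\ne0,\\ \gamma(1+t)\lesssim\gamma^{3/4},&b_i=0.\end{cases}$$
In the second case we used $T=\gamma^{-1/4}$. In particular, $|\xi_i|$ never reaches 1.

When $b_i=0$, we have $|\bar m_i|\lesssim1/(1+t)$. In both cases, therefore,
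$$|m_in_i-\bar m_iv_i|\lesssim\gamma .$$
For $i\in J$, this says $|z_i|\lesssim\gamma$. Since $\gamma^{3/4}\ll\eta$, all constraints defining $\Omega_D$ hold with room to spare, and no strength reaches zero in finite time. Hence $\tau=T$, which proves the two displacement bounds of Theorem 1.

**Step 4: Recovery.** For $C_1$ large, (10) gives $p_2\asymp Y_2/\gamma^2\lesssim1$ for $t\ge t_0/2$. At these times, (8) gives
$$\frac d{dt}(Y_0+Y_1)\le-ck(Y_0+Y_1)+C.$$
Since $kt_0\ge d$ and $k\le d^{3/2}$, we obtain $Y_0+Y_1\lesssim1/k$ for $t\ge t_0$. Thus $p\lesssim1$ on $[t_0,T]$. Equations (3), (7) and (9) give $\mathcal L_r\lesssim1$ there, completing the proof of Theorem 1. ∎

**Proof of Theorem 2.** Expanding the square gives
$$\mathcal L_u-\mathcal L_r=2\,\mathbb E(f_u-f_r)^2-\sum_{i\in U}\beta_i\big[\Phi^0+R_1\cdot v_i+\Phi^2(v_i)+\Phi^h(v_i)\big].$$
For $t\ge t_0$, the first three terms in the bracket are $O(\gamma)$ by (9) and Step 4. By Lemma 2 and Step 3,
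$$\Phi^h(v_i)=m_ih(\rho_i)-b_ih_1+O(\gamma)=h_1(\bar m_i-b_i)+O(\gamma).$$
The claim follows because $\sum|\beta_i|\le K^2$. ∎

## E. The Limit: Proof of Theorem 3

With no private features, the trajectory stays in a compact set on which all strengths are bounded away from zero. Its limit set is therefore nonempty and connected, and consists of critical points.

Fix a limit point. Since $\bar m_i(t)\to b_i$, Theorem 1 gives $\max_i|z_i|\lesssim\gamma$ and $|z|\lesssim1$. Lemma 3 therefore applies at this point with $J=[k]$ and a larger fixed $D$. In particular,
$$\mathcal H\asymp|z|^2,\qquad p_h\lesssim|z| .$$
At a critical point, $g_0+g_1+g_2=-g_h$. The near-orthogonality in Lemma 4 gives $p\lesssim p_h$, so
$$|R_0|+|R_1|\lesssim|z|/\sqrt k,\qquad|R_2|\lesssim\gamma|z|.\tag{12}$$

**Local minimality.** We work in the coordinates $u$. The term $|R_1|^2/2$ is convex, because $R_1$ is affine. For $j=0,2$, the map $R_j$ is a sum of single-neuron functions with bounded second derivatives. Hence the Hessian of $|R_j|^2/2$ is at least $-C|R_j|I$. By (12) and Lemma 3,
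$$\nabla_u^2\mathcal L_r\succeq(h_1-C\zeta)I\succ0.$$
Every limit point is thus an isolated critical point and a strict local minimum in $u$. By connectedness, there is exactly one.

Balancedness determines $\theta$ from $u$, so $\theta_S(t)$ converges. Near the limit, the loss depends on $\theta$ only through $u$, and the fibers of this dependence are the rescalings. This proves local minimality.

**The loss.** We test the equation $\nabla_u\mathcal L_r=0$ in two ways.

First, pair it with $z$. For $j=0,2$, the residual $R_j$ vanishes at $z=0$, so its derivative in direction $z$ is $R_j+O(|z|^2)$. The derivative of $R_1$ in direction $z$ is $R_1+2\ell_S$. Using (3), (6) and (12), we obtain
$$0=2\mathcal L_r+2R_1\cdot\ell_S+O(\zeta|z|^2).$$
Since $|z|^2\lesssim\mathcal L_r$, this and (12) imply
$$\mathcal L_r=-(1+O(\zeta))\,R_1\cdot\ell_S,\qquad|z|\lesssim|\ell_S|/\sqrt k.\tag{13}$$

Second, multiply the $i$th block of the equation by $s_i\varepsilon_i$ and sum over $i$:
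$$\sum_is_i\varepsilon_i\nabla_{u_i}\mathcal H=-kR_1-\Big(\psi R_0I+\frac2{\sqrt\pi}R_2\Big)\sum_is_in_i+\frac1{\sqrt\pi}\sum_is_i(n_i\cdot R_2n_i)n_i.$$
Admissibility and $\sum|\Delta_i|^2\lesssim1$ give $|\sum s_in_i|\lesssim\sqrt k$. By (12), the second term on the right is $O(\gamma\sqrt k|z|)$. The matrix with rows $n_i$ has operator norm $O(1/\gamma)$, so the third term is
$$O(\gamma^{-2}|R_2|)=O(|z|/\gamma).$$
This is also $O(\gamma\sqrt k|z|)$, because $k\le d^2$.

By (6), the left side equals
$$\kappa(R_1+2\ell_S)+(h_1-\kappa)\sum_is_i\varepsilon_i(v_i\cdot z_i)v_i+O(\zeta\sqrt k|z|).$$
The middle term is $O(|z|/\gamma)$ by (S1). Combining these estimates with (12) and (13) gives
$$kR_1=-2\kappa\ell_S+O(\zeta\sqrt k|z|)=-2\kappa\ell_S+O(\zeta|\ell_S|).$$
Substituting into (13) proves the formula. ∎

## F. The Frozen Layer: Proof of Theorem 4

Write the trainable strengths as $b+y$. Set $\ell=V^\top b$ and $Q_{ij}=\mathbb E|v_i\cdot x||v_j\cdot x|$. With the first layer frozen at $-w^*$,
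$$2\mathcal L_r=y^\top Qy+|V^\top y+2\ell|^2 .$$
By Appendix A, with probability $1-o(1)$,
$$|\ell|^2\asymp k,\qquad\|V\|_{\rm op}^2\lesssim1+k/d,\qquad\max_i\sum_{j\ne i}|v_i\cdot v_j|^4=o(1).$$
For $k<16d$, the last two bounds follow by adding independent rows to $V$.

**Lower bound.** The kernel decomposition and diagonal dominance give
$$Q\succeq(h(v_i\cdot v_j))_{ij}\succeq\tfrac12h_1I .$$
Therefore
$$2|\ell|\le|V^\top y+2\ell|+\|V\|_{\rm op}|y|\lesssim\sqrt{(1+k/d)\,\mathcal L_r}.$$
Hence $\mathcal L_r\gtrsim k/(1+k/d)\asymp\min(k,d)$.

**Upper bound.** Taking $y=0$ gives $\mathcal L_r\lesssim k$. For $k\ge16d$, let $\Pi$ be the orthogonal projection onto the column space of $V$, and take $y=-2\Pi b$. Then $V^\top y+2\ell=0$ and $\mathcal L_r=2b^\top\Pi Q\Pi b$.

On the event (S1), the average of this loss over the signs of $b$ is at most
$$2K^2\operatorname{tr}(\Pi Q\Pi)=2K^2\operatorname{tr}\big((V^\top V)^{-1}V^\top QV\big)\lesssim\frac dk\operatorname{tr}(V^\top QV).$$
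The last trace is nonnegative and equals $\sum_{i,j}Q_{ij}\,v_i\cdot v_j$. Its diagonal terms equal 1. Its off-diagonal terms have mean zero, because $Q_{ij}$ is an even function of $v_i\cdot v_j$. Its expectation is therefore $k$. Markov's inequality gives $\mathcal L_r\lesssim d$ with probability at least $0.995-o(1)$, which completes the proof. ∎
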